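# Stable Equilibria of Iterative Softassign in Large Networks Are Blurred Partial Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for one-to-one assignment problems often renormalize their $N\times N$ weight matrix by softassign, which makes both rows and columns sum to one. When only the rows are renormalized, the equilibria of the autonomous (cost-free) process are completely known. We ask which equilibria are stable once the columns couple the rows. For all $N$ above an absolute constant, we answer this at every temperature $T$. Each stable equilibrium is a partial permutation matrix, blurred so that its entries take at most four values. A partial permutation leaving $m$ items unassigned, $0<m<N$, carries exactly one stable equilibrium on a single temperature interval and none outside it. The interval opens at $1/T\sim\ln N$ and closes at $1/T\sim\max(m,2\ln N)$, and we locate both ends up to an additive $o(1)$. Consequently, almost all stable equilibria of a large network are incomplete assignments until $1/T$ reaches about $e\sqrt N$.

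## 1 Introduction

Many neural methods for combinatorial optimization alternate between adapting a matrix of soft assignment weights and renormalizing it at a temperature $T$. For self-organizing networks, Kwok and Smith (2005) proposed to study the search through the renormalization step alone. That step applies softmax to each row, and its iteration is called Iterative Softmax (ISM). Tiňo (2007, n.d.) found all ISM equilibria, their stability types and the temperatures at which they emerge.

Tiňo (n.d.) ends by pointing to other systems, among them that of Gold and Rangarajan (1996). For one-to-one assignments that system uses *softassign*, which normalizes columns as well as rows. This raises a question: *which equilibria of iterated softassign are stable, and at which temperatures?*

The ISM analysis rests on two facts: rows evolve independently, and an equilibrium has at most two distinct coordinates. Both fail for softassign. Its equilibria are also much more varied, since at low temperatures every regular bipartite graph produces one.

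Softassign with self-amplification was developed by Rangarajan et al. (1996), and Lyapunov functions for it were given by Rangarajan et al. (1999). Sato and Ishii (1996) studied bifurcations in mean-field annealing. The relevant free energy, a combination of entropy and squared norm on doubly stochastic matrices, also appears in second moment calculations for random graphs. Achlioptas and Naor (2005) bound the global optimum of such functions by dropping the column constraints (see also Banks et al., 2016).

The closest earlier work is that of Coja-Oghlan and Vilenchik (2013). For large $N$ they optimize a related function by local variations, sorting matrices by their number of entries near one, with block matrices as reference points. They seek the global optimum on a restricted domain, in the parameter range relevant to graph colouring. To our knowledge, the local optima have not been classified in any of this literature.

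In this paper we show that below an absolute temperature, whatever $N$ is, stability forces a block structure indexed by a partial permutation. For sufficiently large $N$ this covers all temperatures, and we then find the stability interval of every partial permutation. The constants that our proofs require are very large, and we do not compute them. The first bifurcation temperature is found for all $N\ge3$, and stable incomplete assignments are exhibited for all $N\geq5$.

Section 2 defines the dynamics and section 3 locates its first bifurcation. Section 4 derives the form of the stable equilibria, and section 5 follows them as the system cools. We discuss the results in section 6 and conclude in section 7.

## 2 Iterative softassign

Let $N\ge3$ and $\beta=1/T$. Every positive $N\times N$ matrix can be turned into a unique doubly stochastic matrix by scaling its rows and columns (Sinkhorn, 1964). Write $\mathbf G(W;T)$ for the result of scaling $(\exp(\beta W_{ij}))$ in this way. The map $\mathbf G$ is smooth. *Iterative Softassign* (ISA) is the dynamics

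$$W(t+1)=\mathbf G(W(t);T)\tag{1}$$

on doubly stochastic matrices. It is the softassign algorithm with self-amplification retained and assignment costs removed.

We work with $x=\beta W$, whose rows and columns (*lines*) sum to $\beta$. Such a matrix is an equilibrium if and only if there are $a_i,b_j>0$ with

$$x_{ij}e^{-x_{ij}}=a_ib_j=:\pi_{ij}.\tag{2}$$

Let $\mathcal X$ be the space of matrices with zero line sums. Differentiating $\ln \mathbf G_{ij}$ shows that the Jacobian $J$ at an equilibrium satisfies

$$\sum_{i,j}(JX)_{ij}Y_{ij}/x_{ij}=\sum_{i,j}X_{ij}Y_{ij},\qquad X,Y\in\mathcal X.$$

Its eigenvalues are therefore real and positive, and their position relative to 1 is governed by the form

$$Q(X)=\sum_{i,j}r_{ij}X_{ij}^2,\qquad r_{ij}=\frac1{x_{ij}}-1,\qquad X\in\mathcal X.\tag{3}$$

An equilibrium is *stable* if all eigenvalues are below 1, that is, if $Q$ is positive definite. It is *semi-stable* if $Q\ge0$. The same description applies to ISM, with vectors of zero sum in place of $\mathcal X$.

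Equilibria are the critical points of the free energy $T\sum W_{ij}\ln W_{ij}-\frac12\sum W_{ij}^2$, and $Q$ is its Hessian. So stable equilibria are local minima, and local minima are semi-stable.

## 3 Equilibria of the renormalization step

### 3.1 Notation and background material

Put

$$\psi(s)=\ln s-s,\qquad r(s)=\psi'(s)=\frac1s-1,\qquad c(s)=\frac1{r(s)}=\frac s{1-s}.$$

For $0<s\le1/e$, let $L(s)\le1\le U(s)$ be the solutions of $xe^{-x}=s$. The function $L$ is increasing and convex. At an equilibrium,

$$\pi_{ij}\le1/e,\qquad\pi_{ij}\le x_{ij},\qquad r_{ij}\le1/\pi_{ij}.\tag{4}$$

An entry is *decided* if $W_{ij}>1/2$. The decided positions form a partial permutation. We write $k$ for its size and put $m=N-k$. A line is decided if it contains a decided entry, and *free* otherwise. The free rows and columns meet in the $m\times m$ *free block*. Positions lying in exactly one free line form the *strips*.

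An equilibrium is a *block state* if, after moving its decided entries to $(1,1),\dots,(k,k)$, it reads

$$x=\begin{pmatrix}(\xi-y)I_k+y\mathbf 1_k\mathbf 1_k'&z\mathbf 1_k\mathbf 1_m'\\ z\mathbf 1_m\mathbf 1_k'&d\,\mathbf 1_m\mathbf 1_m'\end{pmatrix}.\tag{5}$$

For $k=0$ this is the uniform matrix, which by (3) is stable exactly when $\beta<N$.

We use the following from Tiňo (n.d., theorem 4.2 and section 5.2). ISM equilibria with exactly one coordinate above $1/N$ exist if and only if $\beta\ge\beta_E:=1/T_E(N,1)$. They lie on the segments joining the centre of the simplex to its vertices. For $\beta>\beta_E$, the one nearest the vertex is stable. Any other is expanding along the segment. At $\beta_E$ there is one on each segment, with eigenvalue 1 in that direction.

These equilibria are the normalized vectors $(U(s),L(s),\dots,L(s))$, $s<1/e$. Since $U(s)\ge\ln(1/s)$ and $L(s)\ge s$,

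$$\beta_E=\min_s\,\{U(s)+(N-1)L(s)\}\ge1+\ln(N-1)\ge\ln N.\tag{6}$$

### 3.2 The first bifurcation

Take an ISM equilibrium with $n$ large coordinates. Place its large value on the edges of an $n$-regular bipartite graph and its small value elsewhere. The result satisfies (2). Although ISA thus has many equilibria, it bifurcates no earlier than ISM.

**Lemma 3.1** *At an equilibrium, a row $i$ with no entry above 1 has $a_i=\max_pa_p$. The analogous statement holds for columns.*

Proof: If $a_p>a_i$, then $x_{pj}\ge L(a_pb_j)>L(a_ib_j)=x_{ij}$ for all $j$. This is impossible, as the two rows have equal sums. *Q.E.D.*

**Theorem 3.2** *For every $N\geq3$, ISA has a non-uniform equilibrium if and only if $\beta\ge\beta_E$.*

Proof: For $\beta\ge\beta_E$ use the construction above with $n=1$.

Conversely, by lemma 3.1 a non-uniform equilibrium has an entry above 1. It even has such an entry $x_{ij}$ with $b_j$ minimal. This is clear if $b$ is constant, and follows from the lemma otherwise. With $s=a_ib_j$, the sum of row $i$ gives $\beta\ge U(s)+(N-1)L(s)\ge\beta_E$. *Q.E.D.*

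## 4 Stability analysis of renormalization equilibria

The symbols $O$, $o$ and $\sim$ refer to $\beta\to\infty$, uniformly in $N$ and in the equilibrium.

We read $Q$ as the energy of a circulation in an electrical network whose vertices are the lines, and test it on explicit flows as in Thomson's principle (Doyle and Snell, 1984). Entries above 1 have negative resistance. Define the *weight* of a line as the sum of $\pi$ along it, and let $w(P)$ be the total weight of a set $P$ of lines.

**Lemma 4.1** *Let $x$ be semi-stable and $x_{ij}>1$. Let $\mathcal G$ be the bipartite graph of the positions, other than $(i,j)$, whose entries are at least 1. Let $P$ and $P'$ be its components containing row $i$ and column $j$, and put $w=\min(w(P),w(P'))$. Then $x_{ij}$ is within $3w$ of an integer multiple of $\beta$. If $w\ge6$, then*

$$1-1/x_{ij}\le16/w.\tag{7}$$

Proof: For a matrix $Y$, let $\partial Y$ assign to each row its sum and to each column minus its sum. A function of total sum zero on a component of $\mathcal G$ equals $\partial Y$ for some $Y$ supported on the edges of that component. Let $E^{ij}$ be the matrix unit at $(i,j)$.

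If $P=P'$, some $Y$ supported on $\mathcal G$ has $Y-E^{ij}\in\mathcal X$, and $Q(Y-E^{ij})<0$. Hence $P\ne P'$.

The sum of $\partial x$ over $P$ is an integer multiple of $\beta$. Only entries with exactly one line in $P$ contribute to it. Apart from $x_{ij}$, these are below 1, so each is at most $e\pi_{pq}$ and together they are at most $3w(P)$. The same holds for $P'$, which proves the first claim.

Let $\hat a,\hat b$ be $a,b$ normalized to probability vectors on the rows and on the columns. With $Z=\sum\pi_{pq}$ we have $w(P)=Z(\hat a(P)+\hat b(P))$. For row $p$ and column $q$ set

$$Y^P_{pq}=\frac{\pi_{pq}}{w(P)}\left(1_P(p)-1_P(q)+\hat b(P)\right).$$

Direct summation gives $\partial Y^P=\nu_P-\hat b$, where $\nu_P$ is the probability vector on $P$ proportional to weight. Also,

$$\sum\frac{(Y^P_{pq})^2}{\pi_{pq}}=\frac Z{w(P)^2}\left(\hat a(P)+\hat b(P)-\hat b(P)^2\right)\le\frac1{w(P)}.$$

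Thus $Y=Y^P-Y^{P'}$ satisfies $\partial Y=\nu_P-\nu_{P'}$ and $\sum Y_{pq}^2/\pi_{pq}\le4/w$.

The function $\partial(Y-E^{ij})$ sums to zero on every component of $\mathcal G$. So we can add to $Y-E^{ij}$ a matrix supported on $\mathcal G$ and obtain some $X\in\mathcal X$. For $w\ge6$ we have $Y_{ij}^2\le4/(6e)<1/4$, so $X_{ij}^2\ge1/4$. Edges of $\mathcal G$ make no positive contribution to $Q$. By (4),

$$0\le Q(X)\le-\tfrac14(1-1/x_{ij})+4/w.$$

*Q.E.D.*

**Lemma 4.2** *Let $x$ be semi-stable and $\beta$ sufficiently large. Then:*

1. *Decided entries are at least $\beta-100$, and all other entries are at most 100.*
2. *The undecided entries of a decided line are $O(\beta e^{-\beta/2})$.*
3. *Entries of the free block are at most $1+O(1/\beta)$.*

Proof: If $x_{ij}\ge2$, lemma 4.1 gives $w\le32$, so $x_{ij}$ is within 96 of $0$ or of $\beta$. This proves part 1.

Let $x_{ij}$ be decided and $q\ne j$. Then $x_{iq}\le\beta-x_{ij}=\sum_{p\ne i}x_{pj}$. Undecided entries are at most $e^{100}$ times the corresponding $\pi$. Since $\pi$ has rank one and $\pi_{ij}=O(\beta e^{-\beta})$,

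$$x_{iq}^2\le e^{200}\sum_p\pi_{iq}\pi_{pj}=e^{200}\pi_{ij}\sum_p\pi_{pq}=O(\beta^2e^{-\beta}).$$

Columns are treated in the same way, which gives part 2.

A free line has weight at least $e^{-100}\beta$, so part 3 follows from (7). *Q.E.D.*

Free entries slightly above 1 need a finer argument. One of the test directions below points away from a symmetrized state, like the radial eigendirection of ISM.

**Lemma 4.3** *Let $x$ be semi-stable, $\beta$ sufficiently large and $m\ge2$. Then the free block is constant, with value at most 1.*

Proof: If no entry of the block exceeds 1, the claim follows from lemmas 3.1 and 4.2. Suppose instead that its largest entry is $x_{ij}=1+\delta$, where $0<\delta=O(1/\beta)$. Write $\psi(1+\delta)=-1-\epsilon$, so that $\epsilon\sim\delta^2/2$.

Let $a_*,b_*$ be the maxima of $a,b$. A free row $p$ either contains an entry in $(1,1+\delta]$ or has $a_p=a_*$. In both cases $a_pb_*\ge e^{-1-\epsilon}$. Likewise $a_*b_q\ge e^{-1-\epsilon}$ for each free column $q$. As $a_*b_*\le1/e$, we obtain $a_pb_q\ge e^{-1-2\epsilon}$. Hence, throughout the free block,

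$$|r_{pq}|\le(\sqrt2+o(1))\delta\le\tfrac32\delta,\qquad a_p\sim a_*,\qquad b_q\sim b_*.\tag{8}$$

*Case $m\ge5$.* Let $\alpha$ be 1 at row $i$, $-1/(m-1)$ at the other free rows, and 0 elsewhere. Define $\gamma$ likewise from column $j$. Then $X_{pq}=\alpha_p\gamma_q$ lies in $\mathcal X$, and

$$Q(X)\le-\frac\delta{1+\delta}+\frac32\delta\left(\frac24+\frac1{16}\right)<0,$$

a contradiction.

*Case $2\le m\le4$.* Let $\bar x$ be the average of $x$ over all permutations of the free rows and of the free columns. Let $d$ be its value on the free block. The matrix $X=x-\bar x$ lies in $\mathcal X$ and vanishes outside the block and the strips. Put

$$s=\sum_{\rm block}X_{pq}^2,\qquad R=\sum_{\rm strips}r_{pq}X_{pq}^2\ge0.$$

We have $\sum\psi(x_{pq})X_{pq}=0$ by (2), and $\sum\psi(\bar x_{pq})X_{pq}=0$ by symmetry. Therefore $\sum\theta_{pq}X_{pq}^2=0$, where $\theta_{pq}$ is the mean of the function $r$ between $\bar x_{pq}$ and $x_{pq}$.

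On the strips, entries are $o(1)$ and $x_{pq}\sim\bar x_{pq}$ by (8), so $2\theta_{pq}\ge\frac32r_{pq}$. On the block, the error bound of the trapezoid rule gives $2\theta_{pq}\ge r_{pq}+r(d)-X_{pq}^2$. It follows that

$$Q(X)+R/2\le-r(d)s+s^2.$$

Semi-stability makes the sum of $r_{pq}$ over each $2\times2$ submatrix nonnegative. Hence

$$0\le\sum_{\rm block}r_{pq}=m^2r(d)+\sum_{\rm block}\frac{X_{pq}^2}{x_{pq}d^2}\le m^2r(d)+2s.$$

So $-r(d)\le s$, and

$$Q(X)+R/2\le2s^2.\tag{9}$$

We now introduce a second direction. Let $A$ and $B$ be the sums of $a$ and $b$ over the decided rows and columns. The free block holds at most 5 of the sum of any line. Thus $a_pB\ge\beta/2$ and $Ab_q\ge\beta/2$ for free $p,q$, and so $AB\ge\beta^2/4$.

Let $\alpha_p=1$ on free rows and $\alpha_p=-ma_p/A$ on decided rows. Define $\gamma$ likewise on columns, and put $Y_{pq}=\alpha_p\gamma_q$, so that $Y\in\mathcal X$. By (4), the strips contribute $O(1/\beta)$ to $Q(Y)$, and positions in two decided lines contribute at most $m^4/(AB)$. By (8), the block contributes $O(1/\beta)$. Hence $Q(Y)=O(1/\beta)$.

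Since $Q\ge0$, the Cauchy–Schwarz inequality and (9) give

$$\sum r_{pq}X_{pq}Y_{pq}=O(\beta^{-1/2})\,s.$$

The part of this sum over the strips obeys the same bound, because $R\le4s^2$. So does, by subtraction, the part over the block. But that part equals

$$\sum_{\rm block}r_{pq}X_{pq}=-\sum_{\rm block}\frac{X_{pq}^2}{x_{pq}d}\le-\frac s2.$$

For large $\beta$ this forces $s=0$. All block entries then equal $1+\delta$, contradicting $\sum_{\rm block}r_{pq}\ge0$. *Q.E.D.*

**Theorem 4.4** *There is an absolute constant $\beta_0$ such that, for all $N\ge3$ and $\beta\ge\beta_0$, every semi-stable equilibrium is a block state. If $N\ge e^{\beta_0}$, this holds at every temperature.*

Proof: Move the decided entries to $(1,1),\dots,(k,k)$. By lemmas 4.2 and 4.3, $x_{ij}=L(a_ib_j)$ whenever $i\ne j$. Choose $i$ maximizing $a_i/b_i$. Then $x_{ij}\ge x_{ji}$ for all $j$, and equality must hold because row $i$ and column $i$ have the same sum. So $a_j/b_j$ is constant, and we may take $a=b$. The free lines share one value, which we denote by $a_0$.

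It remains to prove $a_1=\dots=a_k$. Each of these numbers solves $h(t)=\beta$, where

$$h(t)=U(t^2)-L(t^2)+\sum_{j=1}^NL(ta_j),\qquad0<t\le\max_{i\le k}a_i=o(1).$$

The function $h$ is strictly convex, since $L$ is convex and $U(t^2)-L(t^2)$ has second derivative $(2+o(1))/t^2$. It can therefore take the value $\beta$ with negative slope only once. We show that $h'(a_i)<0$ for each $i\le k$.

Put $\sigma=\sum_{j\ne i}c(x_{ij})$, $\kappa=c(L(a_i^2))$ and $\rho=-r_{ii}>0$. Then

$$a_ih'(a_i)=\sigma-\kappa-2/\rho.$$

Let $c_0$ be the common value of $c(x_{ij})$ for free $j$. Define $X\in\mathcal X$ by the following nonzero entries:

- $X_{ii}=-\sigma$, and $X_{ij}=X_{ji}=c(x_{ij})$ for $j\ne i$;
- $X_{jj}=-c(x_{ij})$ for decided $j\ne i$;
- $-c_0/m$ throughout the free block, if $m\geq1$.

By (4), the free block contributes to $Q(X)$ at most $c_0^2/a_0^2\sim a_i^2$, which is less than $2\kappa$. Hence $Q(X)<2\sigma-\rho\sigma^2+2\kappa$. If $h'(a_i)\ge0$, then $\sigma(\rho\sigma-2)\ge\sigma\rho\kappa\ge2\kappa$, and so $Q(X)<0$. This contradiction proves (5).

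The last assertion follows from theorem 3.2 and (6). *Q.E.D.*

We next decide which block states are stable, without any largeness assumption. Let $0<m<N$ and $\xi>1>y,z$. For $k=1$, where $y$ does not occur in (5), put $y=L(\xi e^{-\xi})$. The equilibrium equations are

$$\psi(\xi)=\psi(y)=2\psi(z)-\psi(d),\qquad\xi+(k-1)y+mz=kz+md=\beta.\tag{10}$$

Define

$$\Delta=2r(z)+\frac km\,r(d),\qquad\Gamma=\frac\xi{\xi-1}-(k-1)c(y).$$

**Theorem 4.5** *Such a block state is stable if and only if $\Delta>0$, $\Gamma\Delta>m$, and either $m=1$ or $d<1$. If it is semi-stable, then $\Delta>0$ and $\Gamma\Delta\ge m$.*

Proof: For $m\ge2$, a $2\times2$ test inside the free block shows that stability requires $d<1$.

The form $Q$ is invariant under permutations of the decided pairs, of the free rows and of the free columns. Write $X=\bar X+X^\circ$, where $\bar X$ is the average of $X$ under these permutations. Then $Q(X)=Q(\bar X)+Q(X^\circ)$.

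The matrix $\bar X$ has the shape (5), with values $\dot\xi=-(k-1)\dot y-m\dot z$, $\dot y$, $\dot z$ and $-k\dot z/m$. Therefore

$$Q(\bar X)/k=r(\xi)\dot\xi^2+(k-1)r(y)\dot y^2+m\Delta\dot z^2.$$

This takes negative values if $\Delta\le0$. If $\Delta>0$, the minimum of the last two terms at given $\dot\xi$ is $\dot\xi^2/\Sigma$, where $\Sigma=(k-1)c(y)+m/\Delta$. So the form is positive definite on averages exactly when $\Sigma<\xi/(\xi-1)$, that is, when $\Gamma\Delta>m$. It is semidefinite exactly when $\Gamma\Delta\ge m$.

Assume now the three conditions, and let $X^\circ\ne0$. We show that $Q(X^\circ)>0$. If $m=1$, the free entry of $X^\circ$ is zero. Put $v_i=X^\circ_{ii}$ for $i\le k$ and $v_i=0$ otherwise, so that $\sum v_i=0$. If $v=0$, only positive resistances occur and we are done.

Otherwise $k\ge2$. Summing over the positions that carry $y$ or $z$ gives

$$\sum X^\circ_{ij}(v_i+v_j)=-2\|v\|^2,\qquad\sum c(x_{ij})(v_i+v_j)^2=2\tau\|v\|^2,$$

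where $\tau=(k-2)c(y)+mc(z)$. By Cauchy–Schwarz, $Q(X^\circ)\ge(2/\tau+r(\xi))\|v\|^2$. It thus suffices to show that

$$2\Sigma-\tau=k\left(c(y)-c(z)r(d)/\Delta\right)>0.$$

This is clear for $d\ge1$. On $(0,1)$, $\ln c$ is a convex function of $\psi$, its derivative being $(1-s)^{-2}$. For $d<1$, (10) therefore gives $c(z)^2\le c(y)c(d)$. Since $\Delta>2r(z)$, we obtain $c(z)r(d)/\Delta<c(y)/2$. *Q.E.D.*

### 4.1 Illustrative example

For every $N\ge5$ there is a temperature at which a state with a single decided entry is stable. Take $k=1$ and $m=N-1$. With $\beta=z+md$ and $\xi=md-(m-1)z$, equations (10) reduce to

$$g(z,d):=\psi(\xi)+\psi(d)-2\psi(z)=0.$$

At $d=1$ and $z_0=2/(N+1)$ we have $\xi=N-3+6/(N+1)\ge3$ and

$$g=\ln\xi+2\ln\frac{N+1}2-N+2-\frac2{N+1}.$$

For $N=5$ this is $3\ln3-10/3<0$, and its derivative in $N\geq 5$ is at most $\frac13+\frac13-1+\frac1{18}<0$.

Since $g\to\infty$ as $z\to0$, there is a zero $z<z_0$ for each $d$ slightly below 1. At this zero $mz<2<\xi$, so $\xi$ is the only decided entry. Moreover $\Gamma>1$ and $\Delta>2r(z_0)=m$. The state is stable by theorem 4.5.

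## 5 Bifurcations of stable equilibria

From now on $N$ is large. Non-uniform equilibria have $\beta\ge\ln N$, so our error terms vanish as $N\to\infty$, uniformly in $m$. For $0<m<N$ define

$$B_m^-=\ln\ln N+\min_{s>0}f(s),\qquad f(s)=s+\ln\left(\frac{N-m}s+\frac{m\ln N}{s^2}\right),\tag{11}$$

and let $B_m^+$ be the unique solution $B>m$ of

$$B=m+(N-m)\,\eta(B),\qquad\eta(B)=\sqrt B\,e^{-(B+1)/2}.\tag{12}$$

Then $B_m^-\sim\ln N$ and $B_m^+\sim\max(m,2\ln N)$.

For a semi-stable block state with $0<m<N$, put

$$a^2=\xi e^{-\xi},\quad a_0^2=de^{-d},\quad S=ka+ma_0,\quad\mu=(k-1)y+mz=\beta-\xi.$$

By lemma 4.2, $\mu\le100$, $y\sim a^2\sim\beta e^{\mu-\beta}$ and $z\sim aa_0$. We have $a_0\ge a$, by lemma 3.1 if $d\le1$ and by lemma 4.2 otherwise. The line sums give

$$\mu\le2aS,\qquad Naa_0\le a_0S\le\beta.\tag{13}$$

Two consequences will be used:

$$d\ge1/\beta\ \Longrightarrow\ \mu=o(1),\tag{14}$$

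$$d\le1\text{ and }\mu\le\tfrac12\ \Longrightarrow\ \Gamma\Delta>m.\tag{15}$$

The first follows from $\mu\le2\beta a/a_0$. The second holds because $\Delta\ge2r(z)$ gives $\Sigma\le(1+o(1))\mu<1$.

**Lemma 5.1** *Let $N$ be sufficiently large. Consider an equilibrium with $0<m<N$ that is semi-stable but not stable. One of the following holds.*

1. *$\beta=B_m^-+o(1)$. Stable equilibria exist nearby for slightly larger $\beta$, and not for slightly smaller $\beta$.*
2. *$\beta=B_m^++o(1)$. Stable equilibria exist nearby for slightly smaller $\beta$, and not for slightly larger $\beta$.*

Proof: By theorem 4.4 we need only consider block states. Take $(z,\beta)$ as variables, put $d=(\beta-kz)/m$, and determine $\xi$ and $y$ from the first equations in (10). Nearby block states are then the zeros of

$$\Phi(z,\beta)=\xi+(k-1)y+mz-\beta.$$

Put $\omega=kz/(md)$. The common value $\psi(\xi)=\psi(y)$ has $z$-derivative $\Delta$, and $\Delta_z=(\omega^2-2)/z^2$. The derivative of $c(s)$ with respect to $\psi(s)$ is $s/(1-s)^3$. Hence

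$$\Phi_z=m-\Gamma\Delta,\qquad\Phi_\beta=\frac{\Gamma r(d)}m-1,\qquad\Phi_{zz}=\big((k-1)y+o(1)\big)\Delta^2+\Gamma\,\frac{2-\omega^2}{z^2}.\tag{16}$$

Lemma 4.3, theorem 4.5, (14) and (15) leave three cases.

*Case (a): $\Gamma\Delta=m$, $\mu>1/2$ and $d<1/\beta$.* Here $z\Delta\sim2+\omega$ and $yd\sim z^2$. So $(k-1)y=\omega mz+o(1)$ and $\mu=(1+\omega)mz+o(1)$. From (16),

$$\frac{\Phi_{zz}}{\Delta^2}=mz\left[\omega+\frac{2-\omega^2}{(2+\omega)^3}\right]+o(1)\ge\frac\mu{27}-o(1)>0.$$

Indeed, the bracket is at least $\omega+1/27$ for $\omega\le1$, and at least $\omega-1/6$ for $\omega\ge1$. Also $\Phi_\beta=r(d)/\Delta-1<0$, since $z\le d$. This is a nondegenerate fold. It has two zeros for slightly larger $\beta$ and none for slightly smaller $\beta$. The zero with $\Phi_z<0$ is stable by theorem 4.5.

To locate the fold, write $\Gamma=m/\Delta$ as $1-\omega mz=mz/(2+\omega)+o(1)$. This gives

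$$\mu=1+\frac1{1+\omega}+o(1).\tag{17}$$

Now $\mu\sim aS$ and $\beta\sim a_0S$, so $a_0/a\sim\beta/\mu$. It follows that $\omega\sim k\mu/(m\beta)$ and $a^{-2}\sim k/\mu+m\beta/\mu^2$. Comparing with $a^2\sim\beta e^{\mu-\beta}$,

$$\beta=\ln\beta+\mu+\ln\left(k/\mu+m\beta/\mu^2\right)+o(1).$$

In particular $\beta\sim\ln N$, and so $\beta=\ln\ln N+f(\mu)+o(1)$. The derivative

$$f'(s)=1-\frac1s\left(1+\frac{m\ln N}{ks+m\ln N}\right)$$

is increasing and has its zero in $[1,2]$. By (17), $f'(\mu)=o(1)$. Hence $f(\mu)=\min f+o(1)$, which is alternative 1.

*Case (b): $m\ge2$, $d=1$ and $\Gamma\Delta>m$.* Here $\Phi_z<0$ and $\Phi_\beta=-1$. Along the local curve of zeros, $z$ decreases with $\beta$, so $d$ increases. The state is stable on the side of smaller $\beta$ only.

*Case (c): $m=1$, $d>1$ and $\Gamma\Delta=1$.* By (14), $(k-1)y=o(1)$, so $\Gamma\sim1$ and $\Delta\sim1$. Since $\omega=\beta/d-1$ is large, (16) gives $\Phi_{zz}<0$. Also $\Phi_\beta<0$. This is a fold whose two zeros, one of them stable, exist for smaller $\beta$ only.

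In cases (b) and (c) we have $\mu=o(1)$, $a_0^2\sim1/e$ and $md=m+o(1)$. Thus $z\sim\eta(\beta)$ and

$$\beta=m+(1+o(1))\,k\eta(\beta)+o(1).$$

Near $\beta$, the logarithmic derivative of $\eta$ is below $-1/3$. So for any fixed $\varepsilon>0$ and large $N$, the function $B-m-k\eta(B)$ changes sign between $\beta-\varepsilon$ and $\beta+\varepsilon$. This gives alternative 2. *Q.E.D.*

**Theorem 5.2** *There is an absolute constant $N_0$ such that for $N\ge N_0$ and $0\le m\le N$ there are numbers $\beta_m^-<\beta_m^+$ with the following property. Fix a partial permutation of size $N-m$. If $\beta_m^-<\beta<\beta_m^+$, exactly one stable equilibrium has it as its set of decided positions, and this equilibrium is a block state. For all other $\beta$ there is none.*

*The interval is $(\beta_E,\infty)$ for $m=0$ and $(0,N)$ for $m=N$. Uniformly in $0<m<N$,*

$$\beta_m^-=B_m^-+o(1),\qquad\beta_m^+=B_m^++o(1).$$

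Proof: Stable equilibria are block states by theorem 4.4. For $m=N$ the state is uniform.

For $m=0$, each row of a block state is an ISM equilibrium with one large coordinate, and $Q$ is the sum of the ISM forms of the rows. If that ISM equilibrium is stable, so is the state. Otherwise $Q(NI_N-\mathbf 1_N\mathbf 1_N')\le0$, by the facts recalled in section 3.1. Conversely, for $\beta>\beta_E$ the matrix built from the stable ISM equilibrium is stable and non-uniform, so its diagonal is decided by theorem 4.4.

Let $0<m<N$. We first treat the single value $\beta=\frac32\ln N$. For $\xi\in[\beta-100,\beta]$, the number $a$ has order $\sqrt\beta N^{-3/4}$. By (13), a stable state has $a_0=o(1)$, and so $d=L(a_0^2)$ by lemma 4.2.

For each $\xi$ in this range, the equation

$$kL(aa_0)+mL(a_0^2)=\beta$$

has exactly one root $a_0\in(0,e^{-1/2})$. Indeed, its left side increases from 0 to at least $Nae^{-1/2}>\beta$. Since $ma_0^2\le\beta$, the resulting value of $\mu(\xi)=(k-1)y+mz$ is at most $2a(Na+\sqrt{N\beta})=o(1)$.

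As $a$ increases, $a_0$ decreases and $aa_0$ increases. The logarithmic derivatives of $y$ and $z$ in $\xi$ are therefore bounded, and $\mu'(\xi)=o(1)$. So $\xi+\mu(\xi)=\beta$ has exactly one solution. It is stable by theorem 4.5 and the estimate proving (15).

Now take any stable equilibrium with the given decided positions, at any $\beta$. By the implicit function theorem it lies on a unique maximal branch of stable equilibria over an open interval of $\beta$. The decided positions are constant along the branch, by lemma 4.2. The interval lies in $[\beta_E,N]$, by theorem 3.2 and because $\beta=kz+md<N$.

At each end, compactness provides a limit point. It is a fixed point of $\mathbf G$, hence positive. It is semi-stable, and by maximality it is not stable. By lemma 5.1, the lower end is $B_m^-+o(1)$ and the upper end is $B_m^++o(1)$.

Every such branch therefore passes through $\beta=\frac32\ln N$. Existence and uniqueness at that value show that there is exactly one branch. *Q.E.D.*

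The theorem lets us count the stable equilibria as the system cools.

**Corollary 5.3** *For $N\ge N_0$, the number of stable equilibria is*

$$N!\sum_{m:\ \beta_m^-<\beta<\beta_m^+}\frac1{m!}\binom Nm.$$

*Moreover, for fixed $\varepsilon\in(0,1)$ and $N\to\infty$:*

1. *If $\ln N+2\ln\ln N+1\le\beta\le2\ln N-\ln\ln N-2$, then eventually every partial permutation carries a stable equilibrium.*
2. *If $\ln N+\ln\ln N+1+\varepsilon\le\beta\le(e-\varepsilon)\sqrt N$, the fraction of stable equilibria that are complete assignments ($m=0$) tends to 0.*
3. *If $\beta\ge(e+\varepsilon)\sqrt N$, this fraction tends to 1.*

Proof: There are $\binom Nm^2(N-m)!=N!\binom Nm/m!$ partial permutations of size $N-m$, which gives the count.

1. Taking $s=2$ in (11) gives $B_m^-\le\ln N+2\ln\ln N+2-\ln4$. From (12), $B_m^+\ge N\eta(B_m^+)$, so $B_m^+\ge2\ln N-\ln\ln N-1-\ln2-o(1)$. The cases $m=0,N$ follow from $\beta_E\le\beta_1^-$ and $\beta<N$.

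2. For $m=\lceil(e-\varepsilon/2)\sqrt N\rceil$, the interval runs from $\ln N+\ln\ln N+1+o(1)$ to $m+o(1)$. By Stirling's formula, $\binom Nm/m!\to\infty$.

3. By (12), only $m=0$ and $m>\beta-1$ can occur. Since $\binom Nm/m!\le(e^2N/m^2)^m$, the latter terms sum to $o(1)$.

*Q.E.D.*

## 6 Discussion

Under row-wise softmax, each row can rest near a vertex when $\beta>\beta_E$, or at the centre when $\beta<N$, whatever the other rows do. All partly decided states then share the stability interval $(\beta_E,N)$. Column normalization leaves the first bifurcation where it was (theorem 3.2). In large networks, however, it replaces the common interval by one that depends on the number $m$ of unassigned items.

Equation (12) shows how these intervals close. The decided rows exclude the free rows from most columns. The free block then behaves like a network of size $m$, whose uniform state loses stability at $\beta=m$. When $m$ is small, the free rows can spread enough weight over the many decided columns to postpone the loss until $\beta$ is about $2\ln N$.

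Intermittent search in self-organizing networks has been associated with temperatures just below the first bifurcation (Kwok and Smith, 2005; Tiňo, n.d.). Corollary 5.3 suggests that two-sided renormalization would expose such a search to a great many incomplete attractors. The corollary counts attractors and says nothing about the sizes of their basins.

Several questions remain open. We do not know whether theorem 4.4 holds for all $N$ at all temperatures. Lemma 4.1 uses the equality of row and column sums, so rectangular problems need a separate analysis. Finally, at a fixed temperature each stable equilibrium persists under sufficiently small assignment costs, by the implicit function theorem, but strong costs and Hebbian driving lie outside this study.

## 7 Conclusion

We studied the autonomous softassign renormalization of square assignment networks. For all sufficiently large $N$, its stable equilibria at every temperature are block states indexed by partial permutations. A state with $0<m<N$ unassigned items is born in a fold at $1/T=B_m^-+o(1)$ and stays stable until $1/T=B_m^++o(1)$. Complete assignments are stable at all temperatures below the first bifurcation. They are soon outnumbered by incomplete ones, and become the majority of the attractors when $1/T$ passes about $e\sqrt N$.

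## References

D. Achlioptas and A. Naor. The two possible values of the chromatic number of a random graph. *Annals of Mathematics*, 162, 2005. arXiv:0706.1725.

J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *Conference on Learning Theory*, 2016. arXiv:1607.01760.

A. Coja-Oghlan and D. Vilenchik. Chasing the $k$-colorability threshold. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, 2013. arXiv:1304.1063.

P.G. Doyle and J.L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

S. Gold and A. Rangarajan. Softmax to softassign: Neural network algorithms for combinatorial optimization. *Journal of Artificial Neural Networks*, 2(4):381–399, 1996.

T. Kwok and K.A. Smith. Optimization via intermittency with a self-organizing neural network. *Neural Computation*, 17:2454–2481, 2005.

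A. Rangarajan, S. Gold, and E. Mjolsness. A novel optimizing network architecture with applications. *Neural Computation*, 8(5):1041–1060, 1996.

A. Rangarajan, A. Yuille, and E. Mjolsness. Convergence properties of the softassign quadratic assignment algorithm. *Neural Computation*, 11(6):1455–1474, 1999.

M. Sato and S. Ishii. Bifurcations in mean-field-theory annealing. *Physical Review E*, 53, 1996.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2):876–879, 1964.

P. Tiňo. Equilibria of iterative softmax and critical temperatures for intermittent search in self-organizing neural networks. *Neural Computation*, 19(4):1056–1081, 2007.

P. Tiňo. Bifurcation structure of equilibria of adaptation dynamics in self-organizing neural networks. Manuscript, University of Birmingham, n.d.
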